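\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}[remark]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\de}{\,\mathrm d}
\newcommand{\nr}{\mathrm{nr}}
\newcommand{\unb}{\mathrm{unb}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The price of not reweighting in data selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data selection scheme decides which samples to label, and may also assign them weights in the training objective. Kolossov, Montanari and Tandon proved that schemes without weights can outperform unbiased reweighting by an arbitrarily large factor. We ask how much is lost, in the worst case, by giving up weights and only discarding data.

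We consider linear predictors in $p$ dimensions under classical asymptotics, with a noise level that varies by a factor $\kappa$ across samples. We show that: $(i)$~For every fixed $p\ge2$, the worst ratio between the errors of the best unweighted scheme and the best weighted scheme has exact order $\kappa^{\alpha_p}$. The exponents $\frac25,\frac7{13},\frac{47}{77},\frac{19}{29},\dots$ are given by an explicit recursion, and $1-\alpha_p\sim(2p)^{-1/2}$. $(ii)$~The ratio is $\frac12\log\kappa+O(1)$ for $p=1$, and its supremum over $p$ is $(1+o(1))\kappa/\log\kappa$. $(iii)$~For $p\ge 2$, the lower bounds already hold for test error and against unbiased reweighting.
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that we hold $N$ feature vectors $x_i\in\R^p$, that we can afford to label a fraction $\gamma$ of them, and that a surrogate model tells us how noisy each label will be. A model is then fitted by empirical risk minimization (ERM). There are two ways of influencing the fit:
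\begin{enumerate}
\item \emph{Selection.} Sample $i$ is labeled with probability $\pi(x_i)$.
\item \emph{Reweighting.} If it is labeled, its loss is multiplied by $w(x_i)$.
\end{enumerate}
Reweighting requires access to the training objective. Someone who curates a dataset for others to train on can often only select.

Kolossov, Montanari and Tandon \cite{KMT23} make a strong case for non-reweighting schemes, that is, for $w=1$. Their Theorem~1 shows that these can beat every unbiased scheme ($w=1/\pi$) by an arbitrary factor. Their Theorem~4 shows, under certain conditions, that unbiased schemes can be improved. The improvement there uses weights, and the authors note that they do not show it to be achievable without them. This suggests a question in the opposite direction:
\begin{center}
\emph{How much worse than a weighted scheme can the best non-reweighting scheme be?}
\end{center}
One might hope to imitate a small weight by a small selection probability. However, a weight enters the variance of the gradient quadratically and a probability enters it linearly, so this imitation can fail badly. On the other hand, a selection rule can change the geometry of the data it keeps. We determine the net effect in every dimension.

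The closest earlier results fall into four groups.

\paragraph{Weighted and unweighted subsampling.} Optimal probabilities for unbiased schemes are derived in \cite{WZM18,TB18}. In correctly specified logistic and generalized linear models, removing the weights improves efficiency \cite{Wan19,WWX22}. These results concern the case $\kappa=1$ below. For general losses, \cite[Proposition~4.6]{KMT23} gives a first-order condition for the optimal non-reweighting scheme, but no bound on its error relative to weighted schemes.

\paragraph{The inefficiency of least squares.} Inverse-variance weights are optimal in linear regression \cite{Ait36}. If the variances differ by at most a factor $\kappa$, ordinary least squares on the same data loses at most the Kantorovich factor $(\kappa+1)^2/(4\kappa)$, and this is attained \cite{Wat67,MO90}. See \cite{BW75} for the determinant criterion, and \cite{BZL24} for imperfect weights. These works keep the dataset fixed. To our knowledge, the Kantorovich factor is the best bound previously available for our question when $p\ge2$.

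\paragraph{Trimming.} Discarding units of high variance is common in the estimation of average treatment effects, where the optimal rule is a threshold \cite{CHIM09,KU22}. Our case $p=1$ has the same structure. We will see that rules based on the variance alone have the wrong exponent as soon as $p=2$.

\paragraph{Selection for a fixed learner.} The framework of \cite{HMSY25} considers selectors that see the labels and try to reproduce the full-data loss from few points. The recent paper \cite{Bor26} compares unweighted selection with and without labels in that framework. There the benchmark is the unweighted fit to all the data. Here it is the best weighted scheme for estimating the true parameter.

\section{Definitions}

Let $(x_i,y_i)_{i\le N}$ be i.i.d., with
\[
\E\{y\mid x\}=\ip{\theta_*}{x},\qquad \operatorname{Var}(y\mid x)=s(x)\in[1,\kappa],\qquad \Sigma:=\E\{xx^\T\}\succ0 .
\]
We call the law of $x$, together with the function $s$, an \emph{instance}. A \emph{scheme} is a pair of functions $\pi(x)\in[0,1]$ and $w(x)\ge0$, which may depend on the instance. This is the ideal surrogate setting of \cite{KMT23}; Remark~\ref{rmk:Surrogate} relaxes it. Samples are selected independently with probabilities $\pi(x_i)$, and $\hat\theta$ minimizes the sum of $w(x_i)(y_i-\ip{\theta}{x_i})^2$ over the selected samples.

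As $N\to\infty$, the asymptotic covariance of $\sqrt N(\hat\theta-\theta_*)$ is
\begin{equation}\label{eq:Sandwich}
V(\pi,w):=\E\{\pi w\,xx^\T\}^{-1}\;\E\{\pi w^2s\,xx^\T\}\;\E\{\pi w\,xx^\T\}^{-1}.
\end{equation}
For nonzero $Q\succeq0$, the error coefficient of \cite[Proposition~4.1]{KMT23} is $\rho(\pi,w;Q):=\Tr(QV(\pi,w))$. We set it to $+\infty$ when \eqref{eq:Sandwich} is undefined. The choice $Q=\Sigma$ gives the excess test error. All our results are statements about this coefficient.

\begin{remark}[Other losses]
Consider a loss $\mathcal L(\ip{\theta}{x},y)$ whose derivatives at $\theta_*$ satisfy $\E\{\mathcal L'\mid x\}=0$ and $h(x):=\E\{\mathcal L''\mid x\}>0$. Its sandwich covariance is \eqref{eq:Sandwich}, with $\sqrt{h(x)}\,x$ in place of $x$ and with $s(x)=\E\{(\mathcal L')^2\mid x\}/h(x)$. Our upper bounds therefore apply to such losses as well. A correctly specified likelihood has $s=1$, so $\kappa$ measures the mismatch between the loss and the noise.
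\end{remark}

We write $\rho_{\opt}(Q;\gamma)$ for the infimum of $\rho(\pi,w;Q)$ over all schemes with $\E\pi\le\gamma$. Restricting to $w=1$ defines $\rho_{\nr}(Q;\gamma)$, and restricting to $w=1/\pi$ defines $\rho_{\unb}(Q;\gamma)$. The \emph{price of not reweighting} and its variant for unbiased schemes are
\[
\Gamma_p(\kappa):=\sup\frac{\rho_{\nr}(Q;\gamma)}{\rho_{\opt}(Q;\gamma)},\qquad\qquad
\Gamma^{\unb}_p(\kappa):=\sup\frac{\rho_{\nr}(\Sigma;\gamma)}{\rho_{\unb}(\Sigma;\gamma)} .
\]
Both suprema run over instances in $\R^p$ and over $\gamma\in(0,1]$, and the first also runs over $Q$. Clearly $\Gamma_p^{\unb}\le\Gamma_p$.

Unlike \cite{KMT23}, we allow part of the budget to remain unspent, since otherwise there would be nothing to select at $\gamma=1$. Our lower bounds hold under either convention.

We will repeatedly use Aitken's inequality \cite{Ait36}:
\begin{equation}\label{eq:Aitken}
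V(\pi,w)\succeq J_\pi^{-1},\qquad J_\pi:=\E\{\pi\,xx^\T/s\},\qquad\text{with equality if } w\propto1/s .
\end{equation}
It follows by taking a Schur complement in the second moment matrix of $\sqrt\pi\,(w\sqrt s\,x,\ x/\sqrt s)\in\R^{2p}$.

\subsection*{Notations}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$ and may change between occurrences. Multiplying the law of $x$ by a constant changes none of the ratios above, so we often replace it by a finite measure $\mu$. For a function $\phi$ with values in $[0,1]$, we then write
\[
H(\phi):=\int\phi\,xx^\T\de\mu,\qquad G(\phi):=\int\phi s\,xx^\T\de\mu,\qquad V(\phi):=H(\phi)^{-1}G(\phi)H(\phi)^{-1},
\]
and $J:=\int xx^\T s^{-1}\de\mu$.

\section{Summary of results}

\begin{description}
\item[Weights are worth a power of $\kappa$.] With one covariate, selection matches optimal weighting up to a factor $\frac12\log\kappa+O(1)$. With $p\ge2$ covariates the factor has order $\kappa^{\alpha_p}$ (Theorem~\ref{thm:Fixed}), where
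\[
\begin{array}{c|ccccc|c}
p&2&3&4&5&6&\text{large}\\ \hline
\alpha_p&2/5&7/13&47/77&19/29&133/193&1-(2p)^{-1/2}+O(1/p)
\end{array}
\]

\item[Unbiased subsampling can beat every non-reweighting scheme.] For $p\ge2$, the worst order of loss already occurs for test error, against an unbiased scheme, with only two noise levels. This is a sharp converse to \cite[Theorem~1]{KMT23}.

\item[Selection beats a sufficiently inefficient full-sample fit.] Full-sample ERM can be worse than optimally weighted ERM by a factor of about $\kappa/4$. On every instance, discarding data brings this factor down to at most $C\kappa^{\alpha_p}$. This is a global counterpart of the gain near $\gamma=1$ studied in \cite[Theorem~2]{KMT23}.

\item[The noise level is not a sufficient score.] Rules that look only at $s(x)$ can lose $\kappa^{2/3}$ in the plane, as opposed to $\kappa^{2/5}$ (Remark~\ref{rmk:Score}). The rule that attains $\alpha_p$ keeps noisy samples only if they lie close to certain subspaces.

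\item[In large dimension, random thinning is worst-case optimal.] The supremum of the price over $p$ is $(1+o(1))\kappa/\log\kappa$. This is achieved by keeping a random fraction of the noisiest samples (Theorem~\ref{thm:Free}).
\end{description}

\section{Fixed dimension}

\subsection{One covariate}

For $p=1$, a bound $O(1+\log\kappa)$ follows from the standard device of keeping the most informative dyadic range of $s$. For comparison with what follows we record the constant. The proof is in Appendix~\ref{app:One}.

\begin{proposition}\label{propo:One}
For all $\kappa\ge1$, we have $\frac12\log\kappa+\frac12\le\Gamma_1(\kappa)\le\frac12\log(2\kappa)+\frac34$.
\end{proposition}

\subsection{The exponent in higher dimension}

Set $t_0=0$. For $k\ge1$, let $t_k$ be the unique solution of
\begin{equation}\label{eq:Recursion}
F_k(t_k)=2t_k,\qquad\text{where}\qquad F_k(u):=\sum_{j=0}^{k-1}(1+t_j-u)_+ .
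\end{equation}
The solution exists and is unique because $F_k$ is continuous, non-increasing and positive at $0$. The first values are $\frac13,\frac7{12},\frac{47}{60},\frac{19}{20},\frac{133}{120}$. Define
\[
\alpha_p:=\frac{2t_{p-1}}{1+2t_{p-1}} .
\]

\begin{theorem}\label{thm:Fixed}
For every $p\ge2$ there are constants $c_p,C_p>0$ such that the following hold for all $\kappa>1$.
\begin{enumerate}
\item[$(a)$] For every instance and every scheme $(\pi,w)$ for which \eqref{eq:Sandwich} is defined, there exists $\pi'\le\pi$ with
\[
V(\pi',1)\preceq C_p\,\kappa^{\alpha_p}\,V(\pi,w).
\]
\item[$(b)$] There are an instance with bounded covariates and $s(x)\in\{1,\kappa\}$, and a fraction $\gamma\in(0,1)$, for which
\[
\rho_{\nr}(\Sigma;\gamma)\ge c_p\,\kappa^{\alpha_p}\,\rho_{\unb}(\Sigma;\gamma).
\]
\end{enumerate}
In particular, $c_p\kappa^{\alpha_p}\le\Gamma_p^{\unb}(\kappa)\le\Gamma_p(\kappa)\le C_p\kappa^{\alpha_p}$.
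\end{theorem}

The rule $\pi'$ in part $(a)$ serves all $Q$ at once. We construct it in Appendix~\ref{app:Upper}, and prove part $(b)$ in Section~\ref{sec:Hard}. The following informal calculation explains the recursion.

\begin{example}[Origin of the exponent]\label{ex:Window}
Suppose that we are willing to lose a factor $K$, and put $W=\kappa/K$. Consider a direction in which the selected clean samples ($s=1$) have total second moment $1$, and the selected noisy samples ($s=\kappa$) have total second moment $b\le\kappa$. Optimal weights give a variance of order one. Without weights the variance is $(1+\kappa b)/(1+b)^2$. For this to be $O(K)$, the value $b$ must stay, up to constants, outside the window $(1/W,W)$.

Suppose also that a second direction is measured by noisy samples only. We must then keep a fraction $\eta\gtrsim1/K$ of them. Keeping a random fraction multiplies $b$ by $\eta$. Keeping a slab of relative width $\eta$ does better, and multiplies $b$ by $\eta^3$. Crossing the whole window thus requires $K^3=W^2$, that is, $K=\kappa^{2/5}$.

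With more directions, write $\eta=W^{-2u}$, and let the initial value of $b$ in direction $i$ be $W^{1+2d_i}$. If $d_i\ge u$, thinning leaves this direction above the window. Otherwise we must push it below, by a slab of relative width $W^{-(1+d_i-u)_+}$. The product of these widths has to be at least $\eta$. This is condition \eqref{eq:Feasible} below.
\end{example}

The next lemma says that the condition can always be met with $u\le t_k$. Its proof is in Appendix~\ref{app:Sequence}.

\begin{lemma}\label{lemma:Sequence}
For every $k\ge1$ the following hold.
\begin{enumerate}
\item[$(a)$] $t_{k-1}<t_k<t_{k-1}+1$, and $2u\le F_k(u)\le2u+1$ for $u\in[t_{k-1},t_k]$.
\item[$(b)$] For any $k$ numbers $d_i\in[-\infty,\infty)$, there exists $u\in[0,t_k]$ such that
\begin{equation}\label{eq:Feasible}
\sum_{i:\,d_i<u}(1+d_i-u)_+\le2u .
\end{equation}
\item[$(c)$] $\sqrt{k/2}-3/2\le t_k\le\sqrt{k/2}$. Hence $\alpha_p=1-(2p)^{-1/2}+O(1/p)$.
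\end{enumerate}
\end{lemma}

\begin{remark}[Imperfect surrogates]\label{rmk:Surrogate}
Suppose that the surrogate only provides $\hat s(x)\in[1,\kappa]$ with $\hat s/\lambda\le s\le\lambda\hat s$. The matrix \eqref{eq:Sandwich} is linear and monotone in $s$. Therefore the rule $\pi'$ computed from $\hat s$ satisfies Theorem~\ref{thm:Fixed}$(a)$ with $C_p$ replaced by $\lambda^2C_p$. A surrogate that is accurate within a constant factor attains the optimal exponent.
\end{remark}

\subsection{A hard instance (Proof of Theorem \ref{thm:Fixed}(b))}\label{sec:Hard}

Let $k=p-1$, $K=\kappa^{\alpha_p}$ and $W=\kappa/K$, so that $K=W^{2t_k}$. Define
\[
\beta_j:=W^{1+2t_j}\quad(0\le j<k),\qquad \Lambda:=\diag(\beta_0,\dots,\beta_{k-1}).
\]
The measure $\mu$ has two parts:
\begin{itemize}
\item A noisy part of mass $1$, with $s=\kappa$ and $x=(\sqrt\kappa,\Lambda^{1/2}z)$, where $z$ is uniform on $[-1,1]^k$.
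\item A clean part of mass $\kappa$, with $s=1$ and $x=(0,v)$, where $v$ is uniform on the unit sphere of $\R^k$.
\end{itemize}
We take $\gamma=2/(1+\kappa)$, so the budget constraint is $\int\pi\de\mu\le2$. Computing moments with respect to $\mu$, we have $\Sigma\succeq(\kappa/k)I$.

The unbiased scheme $\pi=s/\kappa$, $w=\kappa/s$ spends exactly the budget. By \eqref{eq:Aitken} its covariance is $\kappa\Sigma^{-1}$, whence $\rho_{\unb}(\Sigma;\gamma)\le\kappa p$. It is therefore enough to find $\varepsilon=\varepsilon(p)>0$ such that $\|V(\pi)\|>\varepsilon K$ for every $\pi$ within the budget. Assume, to the contrary, that $\|V(\pi)\|\le\varepsilon K$, where $\varepsilon\le1/(16k)$.

Let $\eta\le1$ be the selected noisy mass. By \eqref{eq:Aitken}, $V(\pi)_{11}\ge1/(J_\pi)_{11}=1/\eta$. Hence $\eta=W^{-2u}$ for some $u\in[0,t_k]$. Let $m$ and $S$ be the mean and covariance of $z$ among the selected noisy samples, and put
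\[
A:=\int_{\rm clean}\pi\,vv^\T\de\mu\preceq2I,\qquad B:=\eta\,\Lambda^{1/2}S\Lambda^{1/2}.
\]
Subtract $x_1\Lambda^{1/2}m/\sqrt\kappa$ from the last $k$ coordinates of $x$. This reparametrization changes only the first coordinate of $\theta$, and makes $H(\pi)$ and $G(\pi)$ block diagonal. The lower right $k\times k$ block of $V(\pi)$ is therefore $(A+B)^{-1}(A+\kappa B)(A+B)^{-1}$. Our assumption now gives
\[
WB\preceq\varepsilon(A+B)^2\preceq2\varepsilon(A^2+B^2)\preceq8\varepsilon I+2\varepsilon B^2 .
\]
Each eigenvalue $b$ of $B$ thus satisfies $Wb\le8\varepsilon+2\varepsilon b^2$. In particular,
\begin{equation}\label{eq:Gap}
b\le kW\quad\Longrightarrow\quad b\le16\varepsilon/W .
\end{equation}

Let $b_0\le\dots\le b_{k-1}$ be the eigenvalues of $B$. Since $S\preceq kI$, we have $b_j\le k\eta\beta_j$ for all $j$. Choose $\ell\in\{1,\dots,k\}$ with $u\in[t_{\ell-1},t_\ell]$. For $j<\ell$ we have $\eta\beta_j\le W$, so \eqref{eq:Gap} applies and
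\[
\frac{b_j}{\eta\beta_j}\le\min\big(k,\ 16\varepsilon\,W^{-2(1+t_j-u)}\big)\le k\,W^{-2(1+t_j-u)_+}.
\]
For $j=\ell-1$ we have $1+t_j-u>0$, so the last factor $k$ can be replaced by $16\varepsilon$. Multiplying over all $j<k$ and using Lemma~\ref{lemma:Sequence}$(a)$,
\[
\det S=\prod_{j<k}\frac{b_j}{\eta\beta_j}\le16\varepsilon\,k^{k-1}W^{-2F_\ell(u)}\le16\varepsilon\,k^{k-1}\eta^2 .
\]
On the other hand, the selected law of $z$ has density at most $1/\eta$, so its differential entropy is at least $\log\eta$. Since the Gaussian law maximizes entropy for a given covariance, $\det S\ge c\,\eta^2$. The two bounds contradict each other if $\varepsilon$ is small enough. \qed

\begin{remark}[Rules based on the noise level]\label{rmk:Score}
Repeat the construction with $\kappa=W^{2k+1}$, $K=W^{2k}$ and $\beta_j=W^{1+2j}$. If $\pi$ is a function of $s$ alone, then $B=\eta\Lambda/3$. For every $\eta\in[1/K,1]$, one of its eigenvalues lies in $[1/(3W),W/3]$, which contradicts \eqref{eq:Gap} for small $\varepsilon$. Such rules therefore lose a factor at least $c\,\kappa^{1-1/(2p-1)}$. Since $t_k<k$, this exponent exceeds $\alpha_p$ for every $p\ge2$.
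\end{remark}

\begin{remark}[No budget constraint]
A small $\gamma$ is needed only for the comparison with unbiased schemes. Give the clean part mass $1$ instead of $\kappa$, set $\gamma=1$, and let $Q$ be the matrix $\Sigma$ of the original construction. The same proof gives $\rho_{\nr}(Q;1)\ge c_p\kappa^{\alpha_p}\rho_{\opt}(Q;1)$.
\end{remark}

\section{Arbitrary dimension}

When $p$ is very large, keeping a fixed fraction of the samples may allow us to reshape only a negligible fraction of the directions. The slabs of Example~\ref{ex:Window} then stop helping, but thinning still gains a logarithmic factor over the Kantorovich bound. Here $N\to\infty$ is taken before $p\to\infty$.

\begin{theorem}\label{thm:Free}
The following hold.
\begin{enumerate}
\item[$(a)$] For every $p$ and every $\tau\in(1,\kappa]$, we have $\Gamma_p(\kappa)\le\tau+\kappa/\log\tau$.
\item[$(b)$] As $\kappa\to\infty$, we have $\liminf_{p\to\infty}\Gamma_p^{\unb}(\kappa)\ge(1-o(1))\,\kappa/\log\kappa$. This holds already for instances with $\Sigma\propto I$ and $s(x)\in\{1,\kappa\}$.
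\end{enumerate}
Taking $\tau=\kappa/\log^2\kappa$, both $\sup_p\Gamma_p(\kappa)$ and $\sup_p\Gamma^{\unb}_p(\kappa)$ equal $(1+o(1))\,\kappa/\log\kappa$.
\end{theorem}

\begin{proof}[Proof of $(a)$]
Given a scheme $(\pi,w)$ with finite error, let $\mu$ be the law of $x$ multiplied by $\pi$. For $\eta\in[1/\tau,1]$, let $\phi_\eta$ equal $1$ where $s\le\tau$, and $\eta$ elsewhere. Let $A$ and $B$ be the integrals of $xx^\T$ over $\{s\le\tau\}$ and $\{s>\tau\}$. Then $H_\eta:=H(\phi_\eta)=A+\eta B\succeq J$, and
\[
V(\phi_\eta)\preceq H_\eta^{-1}(\tau A+\kappa\eta B)H_\eta^{-1}\preceq\tau J^{-1}-\kappa\eta\,\frac{\mathrm d}{\mathrm d\eta}H_\eta^{-1}.
\]
Average over $\eta\in[1/\tau,1]$ with density $1/(\eta\log\tau)$. The last term integrates to
\[
\frac{\kappa}{\log\tau}\big(H_{1/\tau}^{-1}-H_1^{-1}\big)\preceq\frac{\kappa}{\log\tau}\,J^{-1}.
\]
Hence, for each $Q$, some $\eta$ satisfies $\Tr(QV(\phi_\eta))\le(\tau+\kappa/\log\tau)\Tr(QJ^{-1})$. By \eqref{eq:Aitken}, the non-reweighting scheme $\pi\phi_\eta$ proves the claim.
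\end{proof}

Part $(b)$ is proved in Appendix~\ref{app:Free}.

\section{Conclusion}

We compared discarding data with reweighting it, in the low-dimensional asymptotics of \cite{KMT23}. The comparison leads to three conclusions.
\begin{enumerate}
\item If the loss is matched to the noise ($\kappa=1$), weights are useless, by \eqref{eq:Aitken}. Their worst-case value grows as $\frac12\log\kappa$ for $p=1$, as $\kappa^{\alpha_p}$ for fixed $p\ge2$, and as $\kappa/\log\kappa$ if $p$ is unrestricted.
\item Unbiased schemes and non-reweighting schemes can each beat the other by an unbounded factor in test error.
\item A selector that cannot reweight may need to make its noisy samples \emph{less} diverse, so that they do not interfere with directions that clean samples already measure.
\end{enumerate}
These are worst-case statements, and we did not optimize the constants $c_p,C_p$. They do not address the regime in which $p$ is proportional to $N$, nor models in which selection moves the population minimizer.

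\appendix

\section{Proof of Proposition \ref{propo:One}}\label{app:One}

As in the proof of Theorem~\ref{thm:Free}$(a)$, for the upper bound it suffices to bound $J\cdot\inf_\phi V(\phi)$ for an arbitrary $\mu$. Let $m=\int x^2\de\mu$, and let $\sigma:[0,m]\to[1,\kappa]$ be the non-decreasing rearrangement of $s$ under the measure $x^2\de\mu$. Among rules with $H(\phi)=u$, the smallest value of $G(\phi)$ is $\int_0^u\sigma$, attained by a threshold on $s$. Therefore
\[
\inf_\phi V(\phi)=\inf_{0<u\le m}\frac1{u^2}\int_0^u\sigma(r)\de r,\qquad J=\int_0^m\frac{\mathrm dr}{\sigma(r)} .
\]
Rescale $\mu$ so that the infimum equals $1$. Then $m\le\kappa$, and $\int_0^u(\sigma(r)-2r)\de r\ge0$ for all $u\le m$. Since $\sigma^{-2}$ is positive and non-increasing, it is a positive mixture of indicators of intervals $[0,u]$. Hence $\int_0^m\sigma^{-2}(\sigma-2r)\de r\ge0$.

Let $\psi(r)=2-r$ for $r\le1$ and $\psi(r)=1/r$ for $r\ge1$. This function is convex, so $\psi(2r)\ge\sigma^{-1}+\sigma^{-2}(\sigma-2r)$. Integrating,
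\[
J\le\int_0^\kappa\psi(2r)\de r=\frac34+\frac12\log(2\kappa).
\]

For the lower bound, take $\gamma=1$, an atomless $\mu$ with $m=\kappa/2$, and $s$ such that $\sigma(r)=\max(1,2r)$. Then $\inf_\phi V(\phi)\ge1$, while $J=\frac12+\frac12\log\kappa$. \qed

\section{Proof of Lemma \ref{lemma:Sequence}}\label{app:Sequence}

We set $F_0=0$, so that \eqref{eq:Recursion} also holds for $k=0$.

$(a)$ We argue by induction on $k$. We have $F_k(t_{k-1})=F_{k-1}(t_{k-1})+1=2t_{k-1}+1$ and $F_k(t_{k-1}+1)=0$. Hence $t_{k-1}<t_k<t_{k-1}+1$. For $u\in[t_{k-1},t_k]$, monotonicity of $F_k$ gives
\[
2u\le2t_k\le F_k(u)\le2t_{k-1}+1\le2u+1 .
\]

$(b)$ Order the numbers as $d_0\le\dots\le d_{k-1}$. Let $\ell$ be the first index with $d_\ell\ge t_\ell$, or $\ell=k$ if there is none, and take $u=t_\ell$. Only indices $i<\ell$ can have $d_i<u$, and these satisfy $d_i<t_i$. The sum in \eqref{eq:Feasible} is thus at most $F_\ell(t_\ell)=2u$.

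$(c)$ If the increasing sequence $t_k$ were bounded, then $F_k(t_k)$ would diverge, contradicting \eqref{eq:Recursion}. So $t_k\to\infty$. By $(a)$, the function $F(u):=\sum_{j\ge0}(1+t_j-u)_+\mathbf 1_{u>t_j}$ then satisfies $2u\le F(u)\le2u+1$ for all $u>0$. Its $j$-th term is supported on $[t_j,t_j+1]$ and has integral $1/2$. Therefore
\[
t_k^2\le\int_0^{t_k}F\le\frac k2\le\int_0^{t_k+1}F\le\Big(t_k+\frac32\Big)^2,
\]
which is the claim. \qed

\section{Proof of Theorem \ref{thm:Fixed}(a)}\label{app:Upper}

The difficulty in turning Example~\ref{ex:Window} into a proof is that the data are arbitrary. Restricting them to a slab could destroy their spread in the directions that we want to keep. The next two lemmas show that some tilted slab avoids this.

\subsection{Two geometric lemmas}

In this subsection $\nu$ is a finite measure on a space that is divided into two measurable classes, one of which may be empty. We are given measurable maps $a$ into the unit sphere of $\R^q$ and $b$ into $\R^{q'}$, such that
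\begin{equation}\label{eq:Hyp}
\int\mathrm d\nu\le C_0,\qquad \int aa^\T\de\nu\succeq I/C_0,\qquad\int|b|^2\de\nu\le C_0 .
\end{equation}
Constants depend only on $q$, $q'$ and $C_0$.

\begin{lemma}\label{lemma:Cells}
There are disjoint sets $E_1,\dots,E_q$, each contained in one class, such that $\nu(E_j)\ge c$ and $|b|\le C$ on $E_j$. Moreover, for every choice of $a^j\in a(E_j)$, the matrix $[a^1,\dots,a^q]$ has smallest singular value at least $c$.
\end{lemma}

\begin{proof}
Remove the set $\{|b|^2>2C_0^2\}$, whose mass is at most $1/(2C_0)$. On what remains, $\int aa^\T\de\nu\succeq I/(2C_0)$. By the Cauchy--Binet formula,
\[
\int\det[a^1,\dots,a^q]^2\de\nu^{\otimes q}=q!\,\det\int aa^\T\de\nu\ge c .
\]
Since $|\det|\le1$ and the total mass is bounded, there is a constant $c_1>0$ such that the tuples with $|\det|\ge c_1$ have mass at least $c_1$.

Partition the sphere into boundedly many pieces of diameter at most $c_1/(2q)$. Pull this partition back through $a$, and refine it by class. Some product $E_1\times\dots\times E_q$ of the resulting sets contains a mass at least $c$ of the above tuples. Each factor then has mass at least $c$. By multilinearity, $|\det|\ge c_1/2$ on the whole product. This makes the factors disjoint and, since the columns are unit vectors, bounds the smallest singular value from below.
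\end{proof}

\begin{lemma}\label{lemma:Slab}
Let $E_1,\dots,E_q$ be as in Lemma~\ref{lemma:Cells}. Let $r_1,\dots,r_{q'}\in(0,1]$ and $\omega=\prod_ir_i$. There is a matrix $T\in\R^{q'\times q}$ with $\|T\|\le C$ such that, for every $j\le q$,
\[
m_j(T):=\nu\Big(E_j\cap\big\{|b_i-(Ta)_i|\le r_i\text{ for all }i\big\}\Big)\ge c\,\omega .
\]
\end{lemma}

\begin{proof}
The case $q'=0$ is trivial. Otherwise draw $T$ uniformly from $[-R,R]^{q'\times q}$. Fix one point in each $E_j$, with values $(a^j,b^j)$. The linear map $T\mapsto[Ta^1,\dots,Ta^q]$ and its inverse have bounded norms. Its output is therefore uniform on a set that lies between the balls of radii $cR$ and $CR$ about the origin.

Fix the constant $R$ so large that the smaller ball contains all matrices within entrywise distance $1$ of $[b^1,\dots,b^q]$. Then all $q$ points satisfy the constraints with probability at least $c\,\omega^q$. Any $q-1$ of the columns $Ta^j$ have a bounded joint density, so the corresponding points satisfy the constraints with probability at most $C\omega^{q-1}$. Integrating over the points,
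\[
\E\prod_{j}m_j(T)\ge c_1\omega^q,\qquad\E\prod_{l\ne j}m_l(T)\le C_1\omega^{q-1}\quad\text{for each }j .
\]
Suppose that $\min_jm_j(T)\le\varepsilon\omega$ for every $T$ in the cube. Then $\prod_jm_j\le\varepsilon\omega\sum_j\prod_{l\ne j}m_l$, and taking expectations gives $c_1\le\varepsilon qC_1$. This is false for $\varepsilon=c_1/(2qC_1)$.
\end{proof}

\subsection{Construction of the selection rule}

Let $\mu$ be the law of $x$ multiplied by $\pi$, so that $J\succ0$. Put $t=t_{p-1}\ge1/3$ and $K=\kappa^{\alpha_p}$, and note that $K=(\kappa/K)^{2t}$. By \eqref{eq:Aitken}, it suffices to find $\phi$ with $V(\phi)\preceq CKJ^{-1}$, and to set $\pi'=\pi\phi$.

Call a point \emph{clean} if $s\le K$ and \emph{noisy} otherwise. Let $\bar s=1$ on clean points and $\bar s=s$ on noisy points. The claim is invariant under linear changes of coordinates, so we may assume $\int xx^\T\bar s^{-1}\de\mu=I$. Then $J\preceq I$, and it is enough to achieve
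\begin{equation}\label{eq:Goal}
\|V(\phi)\|\le CK .
\end{equation}

\paragraph{Step 1: Removing light layers.} For $\ell\ge0$, let layer $\ell$ be the set of noisy points with $2^{-\ell-1}\kappa<s\le2^{-\ell}\kappa$. Let $m_\ell$ be the integral of $|x|^2/s$ over it. Discard the layers $\ell=0,1,\dots$ in turn, for as long as $m_\ell\le2^{-\ell/2}/8$. From now on $\mu$ is restricted to the remaining points. The discarded $m_\ell$ sum to less than $1/2$, so
\[
I/2\preceq\int xx^\T\bar s^{-1}\de\mu\preceq I .
\]
If the process stops at layer $\ell$, set $W=2^{-\ell}\kappa/K$. If it never stops, set $W=1$. All remaining points have $s\le KW$, so keeping all of them gives $V\preceq KWH^{-1}\preceq2KW\,I$.

We may therefore assume that $W$ exceeds a large constant depending on $p$. None of the constants $c,C$ below depends on this threshold. At most $L:=1+\log_2W$ nonempty layers remain.

Rotate the coordinates so that $\int_{\rm noisy}xx^\T\de\mu=\Lambda=\diag(\beta_1,\dots,\beta_p)$, with $\beta_1\ge\dots\ge\beta_p\ge0$. Since $2t\ge1/2$, we have $W^{2t}=2^{-2t\ell}K\le2^{-\ell/2}K$. The layer at which we stopped gives $p\beta_1\ge(KW/2)\,2^{-\ell/2}/8$. Hence
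\begin{equation}\label{eq:Top}
W^{2t}\le K,\qquad\beta_1\ge c\,W^{1+2t}.
\end{equation}

\paragraph{Step 2: Choosing the thinning rate.} For $2\le i\le p$ write $\beta_i=W^{1+2d_i}$, with $d_i=-\infty$ if $\beta_i=0$. Let $u\in[0,t]$ be given by Lemma~\ref{lemma:Sequence}$(b)$, and put $\eta=W^{-2u}$. Let $U=\{1,\dots,q\}$ consist of the index $1$ and of the indices $i\ge2$ with $d_i\ge u$. Let $M=\{q+1,\dots,p\}$. Subscripts $U$ and $M$ denote the corresponding blocks of vectors and matrices. For $i\in M$ define
\[
r_i:=W^{-(1+d_i-u)_+}=\min\big(1,(\eta W\beta_i)^{-1/2}\big).
\]
By \eqref{eq:Top} and \eqref{eq:Feasible},
\begin{equation}\label{eq:Rate}
\eta\ge1/K,\qquad\eta\beta_i\ge cW\ \text{ for }i\in U,\qquad\prod_{i\in M}r_i\ge\eta .
\end{equation}

\paragraph{Step 3: A slab that measures the directions in $U$.} On noisy points put $z_i=x_i/\sqrt{\beta_i}$. If $\beta_i=0$, then $x_i=0$ at almost every noisy point, and we put $z_i=0$. On the noisy points with $z_U\ne0$, define
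\[
\mathrm d\nu=|z_U|^2\de\mu,\qquad a=z_U/|z_U|,\qquad b=z_M/|z_U| .
\]
These satisfy \eqref{eq:Hyp} with $C_0=p$. Lemma~\ref{lemma:Slab} and \eqref{eq:Rate} give a matrix $T$ and $q$ disjoint sets, each of $\nu$-mass at least $c\eta$, on which
\[
|z_i-(Tz_U)_i|\le r_i|z_U|\qquad\text{for all }i\in M .
\]
Let $\phi_0\le1/2$ vanish outside these sets and be constant on each of them, with $\nu$-integral exactly $c\eta$ over each. By Lemma~\ref{lemma:Cells}, $\int\phi_0\,aa^\T\de\nu\succeq c\eta I$.

We now change coordinates for all points, replacing $x_M$ by $x_M-\Lambda_{MM}^{1/2}T\Lambda_{UU}^{-1/2}x_U$. Because the $\beta_i$ are non-increasing, this map and its inverse have norm at most $C$. It is thus enough to prove \eqref{eq:Goal} in the new coordinates. In them, noisy points have $x_i=\sqrt{\beta_i}\,(z_i-(Tz_U)_i)$ for $i\in M$. Consequently
\begin{equation}\label{eq:AfterShear}
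cI\preceq\int xx^\T\bar s^{-1}\de\mu\preceq CI,\qquad\int_{\rm noisy}x_i^2\de\mu\le C\beta_i\quad(i\in M).
\end{equation}
Moreover, $H_0:=H(\phi_0)$ satisfies
\begin{equation}\label{eq:H0}
(H_0)_{UU}\succeq c\eta\Lambda_{UU}\succeq cW\,I,\qquad\Tr(H_0)_{MM}\le C\eta\sum_{i\in M}\beta_ir_i^2\le C/W .
\end{equation}

\paragraph{Step 4: Narrow cones that measure the remaining directions.} Some directions in $M$ may not be measured by clean points. We give each of them its own group of noisy points. This step is void if $q=p$.

On all points with $x_M\ne0$, now define
\[
\mathrm d\nu'=|x_M|^2\,\bar s^{-1}\de\mu,\qquad a=x_M/|x_M|,\qquad b=x_U/|x_M| .
\]
By \eqref{eq:AfterShear}, Lemma~\ref{lemma:Cells} applies, with the clean and the noisy points as the two classes. It gives sets $D_1,\dots,D_{p-q}$. Let $\mathcal N$ be the set of $j$ for which $D_j$ is noisy.

We claim that, for each $j\in\mathcal N$, there are a set $D_j'\subseteq D_j$, a level $s_j\in(K,KW]$ and a vector $v_j\in a(D_j)$ such that $\nu'(D_j')\ge c/K$ and
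\begin{equation}\label{eq:Cone}
s_j/2<s\le s_j,\qquad|a-v_j|\le C\delta_j\qquad\text{on }D_j',\qquad\text{where }\delta_j:=\sqrt{K/(Ws_j)} .
\end{equation}

To prove the claim, choose a layer that meets $D_j$ in $\nu'$-mass at least $c/L$, and let $s_j$ be its upper endpoint. By \eqref{eq:AfterShear}, the $\nu'$-integral of $a_i^2$ over this layer is at most $C\beta_i/s_j$. By Markov's inequality, on a subset of mass at least $c/L$ we have
\[
a_i^2\le CL\beta_i/s_j\qquad\text{for all }i\in M .
\]
Since $|a|=1$, on a further subset of mass at least $c/L$ some fixed coordinate $a_{i_0}$ has constant sign and absolute value at least $p^{-1/2}$. This forces $\beta_{i_0}\ge cK/L$. As $\eta\ge1/K$, it follows that $r_{i_0}\le C\sqrt{L/W}$.

For each $i\in M\setminus\{i_0\}$, cut the range of $a_i$ into intervals of length $\delta_j$. Using $\eta\ge1/K$ again, the number of intervals is at most $1+C\sqrt{L\beta_iW/K}\le C\sqrt L/r_i$. By \eqref{eq:Rate}, the number of resulting boxes is at most
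\[
CL^{(p-1)/2}\,\frac{r_{i_0}}{\eta}\le CL^{p/2}\frac{K}{\sqrt W}.
\]
One of the boxes thus carries mass at least $c\sqrt W/(KL^{1+p/2})\ge c/K$. Let $D_j'$ be the corresponding subset. On it $a_{i_0}$ also varies by at most $C\delta_j$, because $|a|=1$ and $a_{i_0}$ has constant sign and is bounded away from zero. Any $v_j\in a(D'_j)$ now satisfies \eqref{eq:Cone}, which proves the claim.

Let $\phi_j\le1/2$ be a constant multiple of the indicator of $D_j'$, with $\int\phi_j\de\nu'=c/K$. Our selection rule is
\[
\phi:=\mathbf 1_{\rm clean}+\phi_0+\sum_{j\in\mathcal N}\phi_j .
\]
The sets $D_j'$ are disjoint, so $0\le\phi\le1$.

\subsection{Analysis of the selection rule}

\paragraph{Step 5: Curvature.} Write $H=H(\phi)$. The measure $\phi|x_M|^2\de\mu=\phi\bar s\de\nu'$ gives mass at least $c$ to each $D_j$. For clean $D_j$ this holds because $\phi\bar s=1$, and for noisy $D_j$ because $\bar s>K$. Since $\ip{x}{\theta}=|x_M|(\ip{a}{\theta_M}+\ip{b}{\theta_U})$, Lemma~\ref{lemma:Cells} yields, for every $\theta\in\R^p$,
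\[
\ip{\theta}{H\theta}\ge c|\theta_M|^2-C|\theta_U|^2 .
\]
By \eqref{eq:H0}, we also have
\[
\ip{\theta}{H\theta}\ge\ip{\theta}{H_0\theta}\ge cW|\theta_U|^2-(C/W)|\theta_M|^2 .
\]
Adding the two inequalities and recalling that $W$ is large, we obtain $H\succeq cI$.

\paragraph{Step 6: Decomposing the cones.} For $j\in\mathcal N$ define
\[
g_j:=\ip{x_M}{v_j},\qquad h_j:=\int\phi_jg_j^2\de\mu,\qquad\bar v_j:=\frac1{h_j}\int\phi_jg_j\,x\de\mu .
\]
By \eqref{eq:Cone} and $\delta_j\le W^{-1/2}$,
\begin{equation}\label{eq:ConeMoments}
c\,\frac{s_j}K\le h_j\le\int\phi_j|x_M|^2\de\mu\le C\,\frac{s_j}K,\qquad\int\phi_j|x_M-g_jv_j|^2\de\mu\le C\delta_j^2\,\frac{s_j}K=\frac CW .
\end{equation}
On $D_j$ we have $|x|\le C|x_M|$. The Cauchy--Schwarz inequality then gives $|\bar v_j|\le C$ and $|(\bar v_j)_M-v_j|\le C/\sqrt W$. By Lemma~\ref{lemma:Cells} and because $W$ is large, the matrix with columns $(\bar v_j)_M$, $j\in\mathcal N$, has smallest singular value at least $c$.

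The vector $\bar v_j$ is the least squares coefficient of $x$ on $g_j$. Therefore
\[
H(\phi_j)=h_j\bar v_j\bar v_j^\T+R_j,\qquad R_j:=\int\phi_j\,(x-g_j\bar v_j)(x-g_j\bar v_j)^\T\de\mu\succeq0,
\]
and \eqref{eq:ConeMoments} gives $\Tr(R_j)_{MM}\le C/W$. Put $A=H(\mathbf 1_{\rm clean})$ and $R=H_0+\sum_{j\in\mathcal N}R_j$. Using \eqref{eq:AfterShear} and \eqref{eq:H0}, we arrive at
\begin{equation}\label{eq:Decomp}
H=A+R+\sum_{j\in\mathcal N}h_j\bar v_j\bar v_j^\T,\qquad\|A\|\le C,\qquad R_{UU}\succeq cW\,I,\qquad\|R_{MM}\|\le C/W .
\end{equation}

\paragraph{Step 7: Variance.} Fix a unit vector $\xi$, and put
\[
\theta=H^{-1}\xi,\qquad e=\ip{\theta}{R\theta},\qquad f_j=h_j\ip{\bar v_j}{\theta}.
\]
By Step~5, $|\theta|\le C$ and $e\le\ip{\theta}{H\theta}\le C$. By \eqref{eq:Decomp},
\begin{equation}\label{eq:Normal}
R\theta+\sum_{j\in\mathcal N}f_j\bar v_j=\xi-A\theta,
\end{equation}
and the right-hand side has norm at most $C$.

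The Cauchy--Schwarz inequality for the form $R$ gives $|(R\theta)_M|\le\sqrt{\|R_{MM}\|\,e}\le C\sqrt{e/W}$. The $M$-block of \eqref{eq:Normal} and the singular value bound of Step~6 then imply $|f_j|\le C$. In turn, the $U$-block of \eqref{eq:Normal} implies $|(R\theta)_U|\le C$. Finally, the triangle inequality for the seminorm defined by $R$ gives $c\sqrt W|\theta_U|\le\sqrt e+C/\sqrt W$. Combining these bounds,
\[
e=\ip{\theta_U}{(R\theta)_U}+\ip{\theta_M}{(R\theta)_M}\le C\sqrt{e/W}+C/W,
\]
and hence $e\le C/W$.

Recall that $s\le K$ on clean points, $s\le s_j\le KW$ on $D_j'$, and $s\le KW$ everywhere. Therefore
\[
\ip{\xi}{V(\phi)\xi}=\int\phi s\,\ip{x}{\theta}^2\de\mu\le K\ip{\theta}{A\theta}+KW\,e+\sum_{j\in\mathcal N}\frac{s_j}{h_j}f_j^2\le CK,
\]
where the last step uses \eqref{eq:ConeMoments}. This proves \eqref{eq:Goal}. \qed

\section{Proof of Theorem \ref{thm:Free}(b)}\label{app:Free}

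Fix a large $\kappa$, and put $L=\log\kappa$ and $p_0=\lceil p/L\rceil$. For $i\le p_0$ let $(a_i,b_i)=(0,\kappa)$. Let $r_{p_0+1},\dots,r_p$ be the geometric progression from $r_-=1/L$ to $r_+=\kappa L^2$, and for $i>p_0$ let
\[
a_i=(1+r_i/\kappa)^{-1},\qquad b_i=r_ia_i .
\]
Thus $\kappa a_i+b_i=\kappa$ for every $i$. With $z$ uniform on $\{\pm1\}^p$, the measure $\mu$ has two parts:
\begin{itemize}
\item A noisy part of mass $1/L$, with $s=\kappa$ and $x_i=\sqrt{Lb_i}\,z_i$.
\item A clean part of mass $\kappa$, with $s=1$ and $x_i=\sqrt{a_i}\,z_i$.
\end{itemize}
A point is clean exactly when $x_1=0$, so $s$ is a function of $x$. Also $\Sigma=\kappa I$. We choose $\gamma$ so that the budget constraint is $\int\pi\de\mu\le1+1/L$. The unbiased scheme $\pi=s/\kappa$ spends exactly this budget, and has error $\kappa p$ by \eqref{eq:Aitken}. Hence
\[
\Gamma_p^{\unb}(\kappa)\ge\inf_\pi\frac1p\Tr V(\pi),
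\]
where $\pi$ ranges over the rules within the budget for which $H(\pi)$ is invertible.

Fix such a $\pi$, and write $H=H(\pi)$ and $G=G(\pi)$. Let $\eta_1\le1+1/L$ be the selected clean mass, and let $\eta_2\le1$ be the selected fraction of the noisy part. Then
\[
H_{ii}=\eta_1a_i+\eta_2b_i,\qquad G_{ii}=\eta_1a_i+\kappa\eta_2b_i .
\]

First suppose that $\eta_2\le1/(\kappa L)$. For $i\le p_0$, \eqref{eq:Aitken} gives $V(\pi)_{ii}\ge1/(J_\pi)_{ii}=1/\eta_2\ge\kappa L$. Thus $\Tr V(\pi)\ge\kappa p$, which is more than we need.

Next suppose that $\eta_2>1/(\kappa L)$. All $H_{ii}$ and $G_{ii}$ then lie between two positive constants that depend only on $\kappa$. The functions $z_iz_j$, $i<j$, are orthonormal. By Bessel's inequality, every $f:\{\pm1\}^p\to[0,1]$ satisfies $\sum_{i<j}(\E\{f(z)z_iz_j\})^2\le1$. Apply this to the restriction of $\pi$ to each part of $\mu$. It follows that the off-diagonal parts of $H$ and $G$ have Frobenius norm at most $C(\kappa)$, uniformly in $p$ and $\pi$.

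For $\delta>0$, the resolvent identity and the bound $|\Tr X|\le\sqrt p\,\|X\|_F$ now give
\[
\Tr V(\pi)=\Tr(GH^{-2})\ge\Tr\big(G(H+\delta I)^{-2}\big)\ge\sum_{i=1}^p\frac{G_{ii}}{(H_{ii}+\delta)^2}-C(\kappa,\delta)\sqrt p .
\]
Removing $\delta$ from the denominators changes the sum by at most $C(\kappa)\delta p$. For $i>p_0$, since $a_i\le1$ and $\eta_1\le\bar\eta:=1+1/L$,
\[
\frac{G_{ii}}{H_{ii}^2}\ge\frac{\kappa\eta_2r_i}{(\bar\eta+\eta_2r_i)^2}.
\]
As $p\to\infty$, the sum of the right-hand sides divided by $p$ converges, uniformly in $\eta_2\in[0,1]$, to
\[
\frac{(1-1/L)\,\kappa}{\log(r_+/r_-)}\int_{r_-}^{r_+}\frac{\eta_2\de r}{(\bar\eta+\eta_2r)^2}
=\frac{(1-1/L)\,\kappa}{\log(\kappa L^3)}\left(\frac1{\bar\eta+\eta_2r_-}-\frac1{\bar\eta+\eta_2r_+}\right).
\]
In the present case $\eta_2r_-\le1/L$ and $\eta_2r_+\ge L$. Letting $p\to\infty$ and then $\delta\to0$, and combining the two cases,
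\[
\liminf_{p\to\infty}\Gamma_p^{\unb}(\kappa)\ge\frac{(1-1/L)\,\kappa}{\log(\kappa L^3)}\left(\frac1{1+2/L}-\frac1L\right)=(1-o(1))\,\frac{\kappa}{\log\kappa},
\]
as claimed. \qed

\end{document}
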